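# A Short Proof of Strong Convergence to Mixed Equilibria in Fictitious Play

Claude

*Autonomous unpublished manuscript*

***Abstract*—Swenson, Kar and Xavier introduced a variant of fictitious play (FP) in which players best respond with vanishing probability and otherwise sample from their own empirical distributions. They showed that the period-by-period strategies approach the set of Nash equilibria in two-player zero-sum games, potential games and generic 2 by m games. A short, self-contained proof of this theorem is given. The vector of action counts is rescaled, and its limits are shown to be continuous-time FP paths issuing from the origin. One differentiation for each class of games then identifies these limits. No earlier convergence or robustness theorem for FP is used.**

***Index Terms*—Games, Learning, Mixed Equilibria, Fictitious Play, Lyapunov Functions**

## I. Introduction

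A learning process in a repeated game can approach a mixed equilibrium in two senses. It converges *weakly* if the empirical frequencies of past actions approach the equilibrium set, and *strongly* if the strategies used in each round do. Classical fictitious play (FP) converges weakly in several classes of games, but with pure best responses it cannot converge strongly in a game such as matching pennies.

Swenson, Kar and Xavier [1] obtain strong convergence by letting each player best respond in round $t$ only with probability $t^{-r}$. In the remaining rounds she samples from the record of her earlier best responses. The difficulty is that the players now update their records at different times.

The proof in [1] has four stages. It re-indexes each player's actions by her own update count to form an auxiliary synchronous process. It bounds the discrepancy between the two processes by the law of the iterated logarithm. It then applies the convergence theorem of Leslie and Collins [4], and finally transfers the conclusion back to real time. The later treatments [2], [3] weaken the hypotheses, and [2] repairs a gap in [1], but both still reduce the problem to a robustness theorem for FP. Much of the work lies inside that theorem. The version in [4] rests on stochastic approximation theory for differential inclusions [5] and on separate results for the three classes of games, including Berger's geometric analysis of 2 by $m$ games [6].

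The proof given here needs none of the four stages. Its one construction is to draw the action counts as a polygonal curve and shrink that curve toward the origin. The order in which the players updated disappears in the limit. Because the limit starts from zero counts, the zero-sum case is immediate. The other two cases follow from a monotone quantity, which for 2 by $m$ games is an explicit function that replaces the planar geometry. The only outside results used are Kolmogorov's strong law, the Arzelà–Ascoli theorem, and the fundamental theorem of calculus for Lipschitz functions.

Several ideas come from related research, and each is proved here in the form needed. Passing from discrete to continuous FP is the method of [5], [7], [8], and the rescaling is that of fluid limits in queueing theory. Lemma 1 is the "belief affirming" identity of Monderer, Samet and Sela [9], which Driesen [10] applied to continuous FP in zero-sum games. The estimate for potential games follows Monderer and Shapley [11]. The level-crossing argument is an elementary form of the Lyapunov criterion in [5]. Describing a 2 by $m$ game by one probability and one payoff difference follows [6]; a further geometric treatment appears in [12]. To our knowledge, the Lyapunov function of Lemma 3 and the resulting direct proof are new.

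Section II fixes notation and introduces continuous-time FP. Section III states and proves the theorem, and Section IV concludes. Two lemmas are proved in the Appendix.

## II. Preliminaries

### A. Setup and Notation

Let $\Gamma$ be a finite game with players $1,\dots,n$. The actions $A_i$ of player $i$ are identified with the vertices of her simplex $\Delta_i$ of mixed strategies. Her utility $U_i$ is multilinear on $\Delta^n=\prod_i\Delta_i$. For $\pi\in\Delta^n$, let $BR_i(\pi_{-i})\subseteq\Delta_i$ be her set of best responses, and put

$$V_i(\pi):=\max_{\alpha\in A_i}U_i(\alpha,\pi_{-i}),\qquad R_i(\pi):=V_i(\pi)-U_i(\pi)\ge 0 .$$

The set $NE$ of Nash equilibria is the set on which all the regrets $R_i$ vanish. Euclidean distance is denoted by $d$.

The game is a *potential game* if there is a multilinear $\Phi$ such that, for each $i$, $U_i-\Phi$ does not depend on $\pi_i$. A 2 by $m$ game, in which player 1 has two actions, is *generic*¹ if

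- **(G1)** player 1 has a unique best response to each pure action of player 2;
- **(G2)** player 2 has a unique best response to all but finitely many mixed strategies of player 1.

¹ The word is not defined in [1]. Condition (G2) holds whenever the columns of player 2's payoff matrix are distinct, since distinct affine functions of one variable agree at most once. Hence (G1) and (G2) hold outside a finite union of proper linear subspaces of the space of payoffs.

### B. Fictitious Play in Continuous Time

A *path* is a map $x:(0,1]\to\Delta^n$ of the form

$$x(u)=\frac1u\int_0^u\beta(v)\,dv,$$

where $\beta$ is measurable and $\beta_i(u)\in BR_i(x_{-i}(u))$ for all $i$ and almost every (a.e.) $u$. A path is locally Lipschitz and satisfies

$$u\,x'(u)=\beta(u)-x(u)\quad\text{a.e.}\tag{1}$$

**Lemma 1.** *Along any path of a two-player game, $u\,V_i(x(u))=\int_0^uU_i(\beta(v))\,dv$ for all $u\in(0,1]$.*

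*Proof:* Extend $U_i$ bilinearly and let $z(u):=\int_0^u\beta$. The left side equals $f(u):=\max_{\alpha}U_i(\alpha,z_{-i}(u))$, which is Lipschitz on $[0,1]$ with $f(0)=0$. For a.e. $u$, the function $v\mapsto f(v)-U_i(\beta_i(u),z_{-i}(v))$ is nonnegative, vanishes at $v=u$, and has derivative $f'(u)-U_i(\beta(u))$ there. This derivative must be zero. Integrating gives the claim. ∎

## III. Strong Convergence in Fictitious Play

The process of [1] is as follows. Fix probabilities $\rho_t$ with $\rho_1=1$. In round $t$, player $i$ tosses a coin $X_i^t\in\{0,1\}$, independent of the past, with $P(X_i^t=1)=\rho_t$. She records her action $a_i(t)$ only if $X_i^t=1$. Her number of records, action counts and empirical distribution are

$$\ell_i(t):=\sum_{s\le t}X_i^s,\qquad h_i(t):=\sum_{s\le t}X_i^s\,a_i(s),\qquad q_i(t):=\frac{h_i(t)}{\ell_i(t)} .$$

The first action is arbitrary. After round $t$ she selects $b_i(t)\in BR_i(q_{-i}(t))$, with ties broken in any way. She draws $a_i(t+1)$ from $b_i(t)$ if $X_i^{t+1}=1$, and from $q_i(t)$ otherwise. Her mixed strategy in round $t+1$ is therefore²

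$$g_i(t+1)=\rho_{t+1}\,b_i(t)+(1-\rho_{t+1})\,q_i(t).\tag{2}$$

² In [1] this lottery is displayed as a rule with two cases; the same authors write it as (2) in [2, Eq. (4.5)]. It must be read before the coin is tossed, since best-response rounds occur infinitely often.

### A. Main Result

The main theorem of [1] is the case $\rho_t=t^{-r}$, $0<r<\frac12$, of the following statement. The wider range of $\rho_t$ is known from [2] and requires no extra work.

**Theorem 1.** *Suppose that $\Gamma$ is two-player zero-sum, is a potential game, or is a generic 2 by $m$ game. If $\rho_t\to0$ and $\sum_t\rho_t=\infty$, then almost surely $d(q(t),NE)\to0$ and $d(g(t),NE)\to0$.*

*Proof:* By (2), $d(g(t+1),q(t))\to0$. Since $\Delta^n$ is compact, it suffices to show that almost surely every limit point of $q(t)$ is an equilibrium.

Let $L_t:=\sum_{s\le t}\rho_s$. Kolmogorov's strong law [13] states that $L_t^{-1}\sum_{s\le t}(Y_s-EY_s)\to0$ almost surely if the $Y_t$ are independent, $L_t\uparrow\infty$ and $\sum_t\operatorname{Var}(Y_t)/L_t^2<\infty$. It applies to $Y_t=X_i^t$, because $\rho_t/L_t^2\le 1/L_{t-1}-1/L_t$ for $t\ge2$. Thus $\ell_i(t)/L_t\to1$ almost surely. Writing $\lambda(t):=\frac1n\sum_i\ell_i(t)$, we have almost surely, for all $i$,

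$$\lambda(t)\to\infty,\qquad \frac{\ell_i(t)}{\lambda(t)}\to1,\qquad a_i(t+1)\in BR_i(q_{-i}(t))\ \text{ whenever } X_i^{t+1}=1.\tag{3}$$

Fix a realization satisfying (3). The rest of the proof is deterministic.

Call a path $x$ a *limit path* along rounds $t_k\to\infty$ if, for all choices of rounds $s_k\le t_k$,

$$\frac{\lambda(s_k)}{\lambda(t_k)}\to u>0\quad\Longrightarrow\quad q(s_k)\to x(u).\tag{4}$$

The increments of $\lambda$ are at most 1, so every $u\in(0,1]$ occurs in (4). In particular, each $x(u)$ is a limit point of $q(t)$, and $x(1)=\lim_k q(t_k)$. By Lemma 2, every sequence $t_k\to\infty$ has a subsequence with a limit path. It therefore suffices to show that $x(1)\in NE$ for every limit path $x$.

**Zero-sum games.** Since $U_1+U_2=0$, Lemma 1 gives

$$(R_1+R_2)(x(1))=(V_1+V_2)(x(1))=\int_0^1(U_1+U_2)(\beta(v))\,dv=0 .$$

Hence $x(1)\in NE$.

For the other two classes, call a continuous $\Psi:\Delta^n\to\mathbb R$ a *Lyapunov function* if, for every path $x$, the function $\Psi\circ x$ is nondecreasing, and is constant only if $x(1)\in NE$. It is enough to find a Lyapunov function for which $\Psi(q(t))$ converges. Indeed, $\Psi$ is then constant on the limit points of $q(t)$, and so along every limit path.

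**Potential games.** By (1) and multilinearity, $u\,(\Phi\circ x)'=\sum_iR_i(x)$ a.e. along any path. The $R_i$ are continuous and nonnegative, so $\Phi$ is a Lyapunov function.

With $\gamma_i(t):=X_i^{t+1}/\ell_i(t+1)\in[0,1]$, we have

$$q_i(t+1)=q_i(t)+\gamma_i(t)\big(a_i(t+1)-q_i(t)\big).$$

Expand $\Phi(q(t+1))$ multilinearly. By (3), the first-order terms are $\gamma_i(t)R_i(q(t))\ge0$. Each higher-order term contains a factor $\gamma_i\gamma_j\le\gamma_i^2+\gamma_j^2$. Hence, for a constant $K$,

$$\Phi(q(t+1))-\Phi(q(t))\ge-K\sum_i\gamma_i(t)^2 .$$

Since $\sum_t\gamma_i(t)^2\le\sum_{s\ge1}s^{-2}<\infty$, the bounded sequence $\Phi(q(t))$ has summable decreases. It therefore converges.

**Generic 2 by $m$ games.** Lemma 3 gives a Lyapunov function $\Psi$ with $\Psi(NE)$ finite. Suppose that $\Psi(q(t))$ does not converge. Choose $\theta<\theta'$ strictly between its lower and upper limits, with $\theta\notin\Psi(NE)$. Take $s_k\to\infty$ with $\Psi(q(s_k))\ge\theta'$, and let $t_k$ be the first round after $s_k$ with $\Psi(q(t_k))\le\theta$. Pass to a subsequence along which $\lambda(s_k)/\lambda(t_k)$ tends to some $\sigma\in[0,1]$ and $t_k$ has a limit path $x$. Then

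$$\Psi(x(u))\le\Psi(x(1))\le\theta\quad\text{for all }u\in(0,1].$$

If $\sigma>0$, then (4) gives $\Psi(x(\sigma))\ge\theta'$, which is impossible. So $\sigma=0$. By (4), each $x(u)$ with $u<1$ is then a limit of values of $q$ at rounds strictly between $s_k$ and $t_k$, whence $\Psi(x(u))\ge\theta$. Thus $\Psi\circ x\equiv\theta$. This forces $x(1)\in NE$ and contradicts $\theta\notin\Psi(NE)$. ∎

**Remark.** A reader willing to quote [4], as [1] does, can also omit the other three stages of that proof. By [4, Corollary 5], $d(q(t),NE)\to0$ in the three classes of games if

$$q(t)-q(t-1)=\eta_t\big(b(t-1)-q(t-1)+M_t\big),$$

where $\eta_t\to0$, $\sum_t\eta_t=\infty$ and, for each $T$, $\sum_{s=t}^{t'}\eta_sM_s\to0$ as $t\to\infty$, uniformly over $t'$ with $\sum_{s=t}^{t'}\eta_s\le T$. For $\rho_t=t^{-r}$ with $0<r<1$, take $\eta_t:=\rho_t/L_t\sim(1-r)/t$. Given the past, $q_i(t)-q_i(t-1)$ has mean

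$$\frac{\rho_t}{\ell_i(t-1)+1}\big(b_i(t-1)-q_i(t-1)\big)=\eta_t\big(b_i(t-1)-q_i(t-1)+o(1)\big).$$

The squared increments of $q_i$ sum to at most $2\sum_s s^{-2}$. The deviations from these means therefore sum to an $L^2$-bounded martingale, which converges almost surely. This verifies the condition on $M_t$. The remark leaves the main difficulty inside [4], and the proof of Theorem 1 does not use it.

## IV. Conclusions

Randomness enters the theorem of Swenson, Kar and Xavier only through (3). Once the players' update counts are asymptotically equal, the rescaled action counts converge along subsequences to continuous-time FP, and no estimate of the asynchrony is needed. The argument from (3) onward applies to any update schedule with that property. Taking all $X_i^t=1$, it also proves weak convergence of classical FP in the three classes of games.

## V. Appendix

### A. Intermediate Results

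**Lemma 2.** *Under (3), every sequence of rounds $t_k\to\infty$ has a subsequence with a limit path.*

*Proof:* Put $h=(h_1,\dots,h_n)$, with $h(0)=0$ and $\lambda(0)=0$. Define $H$ on $[0,\infty)$ by $H(\lambda(t)):=h(t)$ and linear interpolation. Since

$$\|h(t+1)-h(t)\|_1=n\big(\lambda(t+1)-\lambda(t)\big),$$

$H$ is well defined and $n$-Lipschitz. Let $\lambda_k:=\lambda(t_k)$. The functions $z^k(u):=H(\lambda_ku)/\lambda_k$ on $[0,1]$ are $n$-Lipschitz, vanish at $0$, and have nondecreasing coordinates. By Arzelà–Ascoli, a subsequence converges uniformly to a function $z$ with the same properties. Set $x(u):=z(u)/u$.

Suppose that $s_k\le t_k$ and $\lambda(s_k)/\lambda_k\to u>0$ along this or any further subsequence. Then

$$\frac{h(s_k)}{\lambda_k}=z^k\!\left(\frac{\lambda(s_k)}{\lambda_k}\right)\to z(u),\qquad \frac{\ell_i(s_k)}{\lambda_k}\to u,$$

where the second limit follows from (3). Dividing gives (4). In particular $x(u)\in\Delta^n$, so the nondecreasing coordinates of $z_i(u)$ sum to $u$. Hence $\beta:=z'$ lies in $\Delta^n$ wherever it exists, and $x(u)=\frac1u\int_0^u\beta$.

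It remains to show that $\beta_i(u)$ is a best response. Suppose that $0<u<1$ and that $\beta_i(u)$ gives positive weight to an action $\alpha$. Fix $0<\delta<1-u$. The $\alpha$-coordinate of $z_i$ is larger at $u+\delta$ than at $u$, and the same holds for $z_i^k$ when $k$ is large. So player $i$ recorded $\alpha$ in some round $s_k+1$ with

$$u\lambda_k-1\le\lambda(s_k)\le(u+\delta)\lambda_k .$$

By (3), $\alpha\in BR_i(q_{-i}(s_k))$. Along a further subsequence, $\lambda(s_k)/\lambda_k$ tends to some $v\in[u,u+\delta]$. Then (4) and the continuity of $U_i$ give $\alpha\in BR_i(x_{-i}(v))$. Letting $\delta\to0$ gives $\alpha\in BR_i(x_{-i}(u))$. Thus $x$ is a path. ∎

**Lemma 3.** *A generic 2 by $m$ game has a Lyapunov function $\Psi$ such that $\Psi(NE)$ is finite.*

*Proof:* Label the actions of player 1 by $0$ and $1$, and identify her mixed strategy with the probability $p$ of action $1$. For $y\in\Delta_2$, let $w(y):=U_1(1,y)-U_1(0,y)$. Let $F$ be the finite set consisting of $0$, $1$ and the exceptional values of $p$ in (G2).

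Outside $F$, the best response $\alpha(p)$ of player 2 is unique, pure and locally constant, and $w(\alpha(p))\ne0$ by (G1). Define

$$C(p):=\int_0^p w(\alpha(\xi))\,d\xi,\qquad \Psi(p,y):=C(p)-R_1(p,y).$$

The function $C$ is continuous and piecewise linear with nonzero slopes.

If $(p,y)\in NE$ and $p\notin F$, then $y=\alpha(p)$, and (G1) forces $p\in\{0,1\}\subseteq F$, a contradiction. Hence $\Psi(NE)$ is contained in the finite set $C(F)$.

Now let $x=(p,y)$ be a path. Lemma 1 and (1) give, a.e. along $x$,

$$u\,V_1'=U_1(\beta)-V_1,\qquad u\,(U_1\circ x)'=R_1+U_1(p,\beta_2)-U_1(x).$$

Subtract, and use $U_1(\beta)-U_1(p,\beta_2)=(\beta_1-p)\,w(\beta_2)=u\,p'\,w(\beta_2)$. This yields

$$R_1'=p'\,w(\beta_2)-\frac{2R_1}{u}\quad\text{a.e.}$$

We also have $(C\circ p)'=p'\,w(\beta_2)$ a.e. Where $p(u)\notin F$, this is the chain rule, since $\beta_2=\alpha(p)$. On each of the finitely many level sets $\{u:p(u)=\xi\}$, $\xi\in F$, the derivative $p'$ vanishes at every non-isolated point where it exists, hence a.e. At such points both sides are zero, because $C$ is Lipschitz. Therefore

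$$(\Psi\circ x)'=\frac{2R_1(x)}{u}\ge0\quad\text{a.e.},$$

and the locally Lipschitz function $\Psi\circ x$ is nondecreasing.

Suppose that it is constant. Then $R_1\circ x\equiv0$ by continuity, so $C\circ p$ is constant. Since $p$ is continuous and $C$ is constant on no interval, $p$ is constant. Thus $y(1)=\int_0^1\beta_2$ is an average of best responses to this single $p$, and so is itself a best response. Together with $R_1(x(1))=0$, this gives $x(1)\in NE$. ∎
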